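# A Short Proof of the Risk Bound for Adaptive Regression by Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive Regression by Mixing (ARM) weights candidate regression procedures by their predictive likelihoods. Yang (2001) bounded its squared $L_2$ risk by a multiple of the risk of any candidate, in estimating the mean and the variance, plus a penalty of order $1/n$. His proof goes through density estimation and returns to regression by way of the Hellinger distance.

We give a direct proof, for the same estimator and under the same assumptions. One inequality between real numbers bounds the expected increase of a candidate's log weight in a single update. The theorem follows because a weight cannot exceed one. The argument also halves the leading constant.

**Keywords:** Adaptive estimation, exponential weights, oracle inequality.

## 1 Introduction

In this note, we give a short and self-contained proof of the main theorem on ARM (Yang (2001, Theorem 1)). The theorem allows countably many procedures, heteroscedastic errors, and error distributions with heavy tails such as the $t$. The method was carried over to forecasting by Yang (2004), and was recently used for mixtures of experts by He, Yang, Hu, Gao and Yang (2026).

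The original proof has two parts. The first builds joint densities on a product space and, following Barron (1987), uses the chain rule and convexity to bound the Kullback-Leibler (K-L) risk of an auxiliary density estimator. The second passes from K-L divergence to Hellinger distance, and then to a difference of means by a weighted Cauchy-Schwarz inequality.

Later work offers alternatives for each part. Juditsky, Rigollet and Tsybakov (2008) recover the K-L bound for a fixed list of densities from their analysis of mirror averaging; see also Audibert (2009). Nishiyama and Sason (2020) find the sharp lower bound on K-L divergence for given means and variances, by integrating $\chi^2$ divergences along a path and applying the Hammersley-Chapman-Robbins inequality.

There are also short arguments for exponential weights based on the squared loss, most recently the leave-one-out proof of Høgsgaard, Rebeschini and Wegel (2026). That proof needs a bounded loss and a sufficiently high temperature, so it does not cover ARM.

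Our proof follows the log weight of one procedure through one update. The only troublesome term is the logarithm of the normalizing sum. We multiply that sum by a positive quadratic in the response and apply $\log z\le z-1$. The resulting expression is linear in the weights, so each candidate can be integrated separately, using only its mean and variance. The squared error of the combined estimator comes out directly. No auxiliary density estimator, Hellinger distance, Cauchy-Schwarz step or theorem about divergences is needed.

The ingredients are not new. Telescoping log weights is the pathwise form of Barron's argument and is standard in on-line learning (e.g., Kivinen and Warmuth (1999)). The quadratic and the bound on its logarithm come from Delyon (2009), and similar quadratics are used by Bercu and Touati (2008) and Catoni (2012). Inserting a multiplier before linearizing the logarithm is the device behind variational formulas for the K-L divergence (e.g., Nguyen, Wainwright and Jordan (2010)). When optimized over its free variable, our inequality (5) becomes the one used by Kemperman (1969) for Pinsker's inequality. Our contribution is to combine these into a direct analysis of ARM, which we have not seen elsewhere.

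Section 2 recalls the algorithm, and Section 3 states and discusses the risk bound. Section 4 concludes. The proof is in Section 5.

## 2 Algorithm ARM

The observations are i.i.d. pairs satisfying

$$Y_i=f(X_i)+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n.$$

Here $X_i$ has an unknown distribution $P_X$. The error $\varepsilon_i$ is independent of $X_i$ and has a fixed, known density $h$ with mean 0 and variance 1. As in Yang's proof, the dominating measure $\mu$ is such that $t+s\varepsilon_i$ has density $s^{-1}h((y-t)/s)$ for $s>0$, which is the case for Lebesgue measure. Write $Z^i=(X_l,Y_l)_{l=1}^i$, and let $\|\cdot\|$ be the norm of $L_2(P_X)$.

Let $\Delta=\{\delta_j\}$ be a finite or countable collection of procedures, with positive prior weights $\pi_j$ that sum to one. From $Z^i$, procedure $\delta_j$ produces estimates $\hat f_{j,i}$ and $\hat\sigma_{j,i}$, and hence the predictive density

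$$p_{j,i}(y\mid x)=\frac{1}{\hat\sigma_{j,i}(x)}\,h\!\left(\frac{y-\hat f_{j,i}(x)}{\hat\sigma_{j,i}(x)}\right).$$

Choose $1\le N\le n$ and put $i_0=n-N+1$. ARM starts from $W_{j,i_0}=\pi_j$ and updates the weights by

$$W_{j,i+1}=\frac{W_{j,i}\,p_{j,i}(Y_{i+1}\mid X_{i+1})}{\sum_k W_{k,i}\,p_{k,i}(Y_{i+1}\mid X_{i+1})}. \tag{1}$$

These are the weights of Yang (2001, Section 5), written recursively. The combined estimators are

$$\tilde f_i=\sum_k W_{k,i}\hat f_{k,i},\qquad \bar f_n=\frac1N\sum_{i=i_0}^n\tilde f_i. \tag{2}$$

The procedure $\delta^*$ returns $\bar f_n$, and its risk is $R(f;n;\delta^*)=E\|f-\bar f_n\|^2$.

## 3 The risk bound for ARM

We work under Yang's two conditions.

**A1.** For some positive constants $A,\underline\sigma,\overline\sigma$, we have $|f|\le A$ and $\underline\sigma\le\sigma\le\overline\sigma$. Every $\hat f_{j,i}$ and $\hat\sigma_{j,i}$ obeys the corresponding bounds.

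**A2.** Given $0<s_0<1$ and $T>0$, there is a finite $B(s_0,T)$ such that

$$\int h(y)\log\frac{h(y)}{s^{-1}h((y-t)/s)}\,\mu(dy)\le B(s_0,T)\left((1-s)^2+t^2\right)$$

whenever $s_0\le s\le 1/s_0$ and $|t|<T$.

We take $B(s_0,T)$ to be the least such constant.

**Theorem 1** (Yang (2001)): *Under A1 and A2,*

$$
\begin{aligned}
R(f;n;\delta^*)&\le\frac1N\sum_{i=i_0}^nE\|f-\tilde f_i\|^2\\
&\le C_1\inf_j\left(\frac1N\log\frac1{\pi_j}+\frac{C_2}{N}\sum_{i=i_0}^n\left(E\|\sigma^2-\hat\sigma_{j,i}^2\|^2+E\|f-\hat f_{j,i}\|^2\right)\right),
\end{aligned}\tag{3}
$$

*where one can take*

$$C_1=2(A^2+\overline\sigma^2),\qquad C_2=B\max\left\{\frac1{\underline\sigma^2},\frac1{4\underline\sigma^4}\right\},\qquad B=B\!\left(\frac{\underline\sigma}{2\overline\sigma},\frac{3A}{\underline\sigma}\right). \tag{4}$$

**Remarks:**

1. Display (3) contains both conclusions of Yang's theorem. His proof gives $C_1=4(A^2+\overline\sigma^2)$. Its second constant, $B/\underline\sigma^2$, becomes our $C_2$ when $\|\sigma-\hat\sigma\|^2$ is converted to $\|\sigma^2-\hat\sigma^2\|^2$.

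2. With $h$ fixed, Yang describes $C_1$ as depending on $A$ and $\overline\sigma$, and $C_2$ as depending on $A$, $\rho=\overline\sigma/\underline\sigma$ and $h$. The constants (4) can be regrouped in this form. For $r\ge1$, let $G(r)=r^4\max\{1,B(1/(2r),3Ar)\}$, which is nondecreasing and at least 1. If $\overline\sigma\ge1$, then $C_2\le G(\rho)$. Otherwise $C_2\le G(\rho/\overline\sigma)\le G(\rho^2)G(\overline\sigma^{-2})$, and the last factor can be moved into $C_1$. That factor involves the fixed density $h$. The same qualification applies to the original proof, where the range $T$ needed in A2 also depends on $A/\underline\sigma$.

3. The proof uses A2 only for the procedure $\delta_j$ with which ARM is compared. From the other predictive densities it takes only two moments. Thus the procedures may use different error densities with mean 0 and variance 1, provided that the infimum in (3) is restricted to those using the true one. This is Theorem 1′ of Yang (2001).

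4. The factor 2 in $C_1$ cannot be lowered in the bound on the average risk. Take normal errors with $\sigma\equiv\overline\sigma$, and combine the two constant estimators $\pm A$, each with scale $\overline\sigma$ and prior weight $1/2$. Let $f\equiv\theta$, with $\theta$ uniform on $\{-A,A\}$. Then (3) gives $\sum_iE(\theta-\tilde f_i)^2\le C_1\log2$.

   Here $\tilde f_i$ is the posterior mean of $\theta$ given $Y_{i_0+1},\dots,Y_i$. Let $v_i$ be the posterior variance. Since the normal law maximizes entropy for a given variance, the conditional mutual information between $\theta$ and $Y_{i+1}$ is at most
   $$\tfrac12E\log(1+v_i/\overline\sigma^2)\le E(\theta-\tilde f_i)^2/(2\overline\sigma^2).$$
   These informations sum to the information about $\theta$ in $N$ observations, which tends to $\log2$ as $N\to\infty$. Hence any valid $C_1$ is at least $2\overline\sigma^2$, which matches (4) as $A/\overline\sigma\to0$.

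## 4 Conclusion

The adaptation property of ARM can be read from a single update of its weights. A candidate's log weight rises on average whenever the squared error of the combination exceeds a fixed multiple of the candidate's own error. The total rise is at most $\log(1/\pi_j)$, and this is the penalty in the risk bound.

## 5 Proof of the result

**Proof of Theorem 1:** Let $g(u)=1+u+u^2/3$, which is positive for all real $u$. The function $\log g(u)-u+u^2/6$ vanishes at 0 and has derivative $u^3/(9g(u))$, so it is nonnegative. Together with $\log(rg(u))\le rg(u)-1$, this gives

$$-\log r\ \ge\ 1+u-u^2/6-r\,g(u),\qquad r>0,\ u\in\mathbb R. \tag{5}$$

Add an independent observation $(X_{n+1},Y_{n+1})$, so that (1) also applies at $i=n$. Fix $j$ and $i_0\le i\le n$. Let $E_i$ denote expectation given $Z^i$ and $X_{i+1}$. Evaluate all functions of $x$ at $X_{i+1}$, and write $Y=Y_{i+1}$. With $p$ the true conditional density of $Y$, put

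$$L_k=\frac{p_{k,i}(Y)}{p(Y)},\qquad L=\sum_kW_{k,i}L_k.$$

Then (1) reads

$$\log W_{j,i+1}-\log W_{j,i}=\log L_j-\log L. \tag{6}$$

For the first term on the right, note that $L_j=s^{-1}h((\varepsilon_{i+1}-t)/s)/h(\varepsilon_{i+1})$, where $s=\hat\sigma_{j,i}/\sigma$ and $t=(\hat f_{j,i}-f)/\sigma$. Since $1-s=(\sigma^2-\hat\sigma_{j,i}^2)/(\sigma(\sigma+\hat\sigma_{j,i}))$, conditions A1 and A2 give

$$E_i\log L_j\ \ge\ -B\left((1-s)^2+t^2\right)\ \ge\ -C_2\left((\sigma^2-\hat\sigma_{j,i}^2)^2+(f-\hat f_{j,i})^2\right). \tag{7}$$

Also $E_iL_k\le1$ for every $k$, so $E_iL\le1$. These facts show that $\log L_j$ is integrable and that $-\log L\ge1-L$ has an integrable negative part. By induction on $i$, they also give $W_{j,i}>0$ and $0<L<\infty$ almost surely. Thus (6) is well defined, and its expectations may be added.

For the second term, let $V=A^2+\overline\sigma^2$, which bounds the second moments of $p$ and of every $p_{k,i}$. Set $\lambda=(f-\tilde f_i)/V$. As $g$ is positive,

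$$E_i\left[L\,g(\lambda Y)\right]\le\sum_kW_{k,i}\int g(\lambda y)\,p_{k,i}(y)\,\mu(dy)\le1+\lambda\tilde f_i+\frac{\lambda^2V}{3}.$$

Hence (5), with $r=L$ and $u=\lambda Y$, gives

$$E_i(-\log L)\ \ge\ \lambda f-\frac{\lambda^2V}{6}-\lambda\tilde f_i-\frac{\lambda^2V}{3}=\frac{(f-\tilde f_i)^2}{2V}. \tag{8}$$

Now sum (6) over $i_0\le i\le n$ and take expectations. The left side telescopes to $\log(W_{j,n+1}/\pi_j)\le\log(1/\pi_j)$. Since $X_{i+1}$ is independent of $Z^i$, (7) and (8) yield

$$\log\frac1{\pi_j}\ \ge\ \frac1{2V}\sum_{i=i_0}^nE\|f-\tilde f_i\|^2-C_2\sum_{i=i_0}^n\left(E\|\sigma^2-\hat\sigma_{j,i}^2\|^2+E\|f-\hat f_{j,i}\|^2\right).$$

As $j$ is arbitrary and $C_1=2V$, this is the second inequality in (3). The first follows from (2) and the convexity of the square. ∎
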